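# Approximation Order and Localization of Two-Tap ReLU Convolution Nets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convolution layer with filter $[1,-1]$ and rectifier activation is known to refine characteristic functions, which yields localized approximation of first order. We ask which other functions this layer refines, and how short their support can be if their shifts are to have approximation order $m$. The answer is $m^2$, up to powers of $\log m$. For symmetric functions and for splines, both of which we classify completely, it is exactly $2^m-1$.**

***Index Terms*—Approximation order, neural networks, refinement, splines.**

## I. Introduction

LOCALIZATION and accuracy compete in the design of basis functions. A function whose integer shifts have approximation order $m$ needs a support of length at least $m$, and B-splines attain this bound [1], [2]. When the basis functions must be passed from scale to scale by a neural network, the architecture imposes a further constraint. A particularly sparse architecture is due to Heinecke, Ho and Hwang [3]. It has one channel, weights $\pm1$ and two outgoing edges per node. Up to rescaling, each of its hidden layers applies the map

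$$\phi\mapsto\rho\circ\Big(\phi\big(\tfrac{\cdot}{2}\big)-\phi\big(\tfrac{\cdot-1}{2}\big)\Big),\qquad \rho(x)=\max\{0,x\},$$

which fixes the characteristic function $\chi_{[0,1)}$. To refine the B-spline of order $m$, they replace the filter by one with $m+1$ taps. Suppose instead that the filter is kept and only the input function may change. How much localization must then be given up to reach order $m$? We answer this question up to logarithmic factors.

- We determine all compactly supported eigenfunctions of the layer that are symmetric or piecewise polynomial. In either class, the shortest support for order $m$ is $2^m-1$.
- Without these restrictions, the shortest support lies between constant multiples of $m^2/\log^4m$ and $m^2\log^{11}m$. This is our main result. The upper bound is achieved by continuous functions.
- Consequently, the network of [3] approximates to order $m$ with each final layer weight affecting only $m^{2+o(1)}$ grid cells.

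Other work on rectifiers and refinement is mostly concerned with network size. Refinable functions are approximated in [4], their cascade iterates are realized exactly in [5], and [6] obtains approximation rates layer by layer. In those works the network is designed for the task, whereas our layer is prescribed. We know of no earlier study of its eigenfunctions beyond [3]. The symmetric ones turn out to be linearly refinable functions known from the theory of binary partitions [7], and identity (5) below is a discrete analogue of the differential equation of Rvachev's up function [8]. Our lower bound adapts the Chebyshev polynomial argument familiar from positive quadrature on equidistant nodes, where a quadratic law also holds [9]. The upper bound uses the standard duality between control and observation.

## II. Two-Tap ReLU Layers and Their Eigenfunctions

Write $\hat u(\xi)=\int u(x)e^{-ix\xi}dx$, $\Delta u=u-u(\cdot-\frac12)$ and $Du(x)=(\Delta u)(x/2)$. The letter $C$ denotes positive absolute constants.

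*Definition 1:* A *profile* is a compactly supported $\phi\in L_1(\mathbb R)$ with $\int\phi=1$ such that, for some $\lambda>0$,

$$\rho\circ D\phi=\lambda\phi\quad\text{a.e.}\tag{1}$$

A compactly supported integrable function $\phi$ has *order* $m$ if it satisfies the Strang–Fix conditions [1]

$$\hat\phi^{(l)}(2\pi k)=0\qquad(0\le l<m,\ k\in\mathbb Z\setminus\{0\}).\tag{2}$$

Comparing Fourier coefficients shows that (2) is equivalent to

$$\sum_{k\in\mathbb Z}(p\phi)(t+k)=\int p\phi\quad\text{for a.e. }t\tag{3}$$

for all polynomials $p$ of degree less than $m$.

Profiles are nonnegative. If the support of a profile begins at $\alpha$, then that of $\rho\circ D\phi$ begins at $2\alpha$, so $\alpha=0$. We call the right end $L$ of the support the *length* of $\phi$.

The $j$-th layer of the depth $J$ network of [3] maps a sequence $(v_k)$ to $(\rho(v_k-v_{k+2^{J-j}}))$. If the inputs are $v_k=\phi(x-k2^{-J})$ for a profile $\phi$, then by (1) and induction the nodes of layer $j$ carry

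$$\lambda^j\phi\big(2^j(x-k2^{-J})\big).\tag{4}$$

### A. Symmetric and Spline Profiles

Let $N$ be even, and let $d_1,d_2,\dots$ be independent and uniform on $\{0,\dots,N-1\}$. The parities of the $d_j$ contribute an independent summand to $\sum_j2^{-j}d_j$ that is uniform on $[0,1]$. The sum therefore has a density $\varphi_N$. This density is symmetric, and its support has endpoints $0$ and $N-1$.

*Theorem 2:* The symmetric profiles are exactly the functions $\varphi_N$ with $N$ even. The eigenvalue of $\varphi_N$ is $2/N$, and $\varphi_N$ has order $m$ if and only if $2^m$ divides $N$. The profiles that are piecewise polynomial with finitely many pieces are exactly

$$\varphi_{2^m}=2^{-m(m-1)/2}\,\chi_{[0,1)}*\chi_{[0,2)}*\cdots*\chi_{[0,2^{m-1})},\qquad m\ge1 .$$

*Proof:* Let $b(\xi)=(1-e^{-i\xi})/(i\xi)$ and $U(\xi)=\prod_{j\ge1}b(2^{-j}\xi)$. The zeros of $U$ are the points $2\pi k$ with $k\neq0$ even, and their multiplicity is the exponent of $2$ in $k$. For real $N>0$ and $\int\phi=1$, the equation

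$$D\phi=\lambda\big(\phi-\phi(\cdot-N)\big)\tag{5}$$

holds if and only if $\lambda=2/N$ and $b(\xi)\hat\phi(2\xi)=b(N\xi)\hat\phi(\xi)$. Iteration then gives

$$U(\xi)\hat\phi(\xi)=U(N\xi).\tag{6}$$

The law of $d_j$ has Fourier transform $b(N\xi)/b(\xi)$, so $\varphi_N$ satisfies (5). The two terms on the right of (5) have disjoint supports, which gives (1). The order of $\varphi_N$ and the formula for $\varphi_{2^m}$ follow from (6).

Conversely, let $\phi$ be a symmetric profile and put $N=L+1$. Then $D\phi(2L+1-x)=-D\phi(x)$. Hence the negative part of $D\phi$ is $\lambda\phi(2L+1-\cdot)=\lambda\phi(\cdot-N)$, and (5) holds. Evaluating (6) at $4\pi$ shows that $N$ is an integer. If $N$ were odd, then $\hat\phi(2^j\pi)=\hat\phi(2\pi)\ne0$ for all $j\geq1$, contradicting the Riemann–Lebesgue lemma. Thus $\phi=\varphi_N$ by (6).

Finally, every profile satisfies $\phi(x/2)=\lambda\phi(x)$ on $(0,1)$. A first polynomial piece must therefore be a multiple of some $x^{m-1}$, with $\lambda=2^{1-m}$. Equation (1) is positively homogeneous and determines $\phi$ on $[0,2x]$ from $\phi$ on $[0,x]$. Hence $\phi=\varphi_{2^m}$. ∎

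### B. Profiles of Shortest Support

Giving up symmetry shortens the support from exponential to nearly quadratic.

*Theorem 3:* Let $m\ge2$. Every profile of order $m$ has length at least $m^2/(C\log^4m)$. There is a continuous profile of order $m$ and length at most $Cm^2\log^{11}m$.

*Proof of the lower bound:* By (3) the shifts of $\phi$ sum to one, so $L\ge1$. Telescoping gives

$$\phi(y)=\sum_{k\ge0}D\phi(2y-k)\le\lambda\sum_{k\geq0}\phi(2y-k)\le\lambda,$$

whence $\lambda\ge1/L$. By (1) we also have $\phi(x/2)\ge\lambda\phi(x)$. Thus $\int_0^{x/2}\phi\ge(2L)^{-1}\int_0^x\phi$, and

$$\int_0^{1/4}\phi\ge(2L)^{-\lceil\log_24L\rceil}.$$

Let $T_q$ be the Chebyshev polynomial of degree $q=\lfloor(m-1)/2\rfloor$, and put

$$p(x)=T_q\Big(\frac{L+1/2-2x}{L-1/2}\Big)^2.$$

Then $p\le1$ on $[\frac12,L]$ and $p\ge\frac14(1+L^{-1/2})^{2q}$ on $[0,\frac14]$. Taking $t\in(\frac12,1)$ in (3) gives $\int p\phi\le1$. Therefore

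$$(1+L^{-1/2})^{2q}\le4(2L)^{\lceil\log_24L\rceil}.$$

This implies $m\le C\sqrt L\log^2(2L)$, and the claim follows. ∎

We obtain the upper bound from a fixed point. For $\phi$ supported in $[0,N]$, the equation $D\phi^+=\lambda\phi$ on $[0,N]$ determines a successor $\phi^+$ on $[0,N/2]$. The right half of $\phi^+$ only has to decrease, so it can be used to restore (2). A correction from one half of an interval can, however, be exponentially large in $m$. We avoid this by keeping all functions in the range of a filter $E$ with notches at the frequencies that repeated doubling carries into $2\pi\mathbb Z\setminus\{0\}$.

Let $n$ be a sufficiently large integer. All asymptotic notation refers to $n\to\infty$. Put

$$N=2^n,\qquad w=4n,\qquad c=n^{-8},$$

and let $m$ be the largest power of two with $m^2\le N/n^{11}$. For $0\le j\le\log_2m$ let $\delta_j=c2^{-j}$, and put $a=\sum_j2^j\delta_j\le nc$. With $S(s)=\sinh(s/2)/(s/2)$, define

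$$\Psi(s)=\prod_j\Big(\frac{S(s)}{S(s+\delta_j)}\Big)^{2^j},\qquad
\Sigma(s)=\prod_j\Big(\frac{S(s+\delta_j)}{S(s+2\delta_j)}\Big)^{2^j},$$

$$\Theta(s)=\prod_j\Big(\frac{\cosh(s/2)}{\cosh((s+\delta_j)/2)}\Big)^{2^j},\qquad
E(s)=\Psi(s)\prod_{l=0}^n\Theta(2^ls),$$

and $\Phi=\Psi\Sigma$. Since $S(s/2)\cosh(s/4)=S(s)$, we have $\Psi(s/2)\Theta(s/2)=\Phi(s)$. Hence

$$E(s/2)\,\Theta(Ns)=E(s)\,\Sigma(s).\tag{7}$$

So dilation reproduces $E$ with a spare factor $\Sigma$, which will pay for the correction.

We use two descriptions of the elementary factors. Pairing $k$ with $-k$,

$$\frac{S(s+\alpha)}{S(s+\beta)}=\prod_{k\ne0}\frac{s+\alpha-2\pi ik}{s+\beta-2\pi ik},\tag{8}$$

and with $z=e^{-s}$,

$$\frac{S(s)}{S(s+\delta)}=e^{-\delta/2}\frac{1-z}{1-e^{-\delta}z}\Big(1+\frac\delta s\Big),\qquad
\frac{\cosh\frac s2}{\cosh\frac{s+\delta}2}=e^{-\delta/2}\frac{1+z}{1+e^{-\delta}z}.\tag{9}$$

The functions $\Psi,\Sigma,\Theta,E,\Phi$ are analytic and bounded by one for $\operatorname{Re}s\ge0$. Any bounded analytic $F$ on this half-plane acts on $L_2(\mathbb R)$ by $\widehat{Fu}(\xi)=F(i\xi)\hat u(\xi)$. The action is *causal*: $Fu$ on $(-\infty,x]$ depends only on $u$ on $(-\infty,x]$. Our five filters preserve real functions.

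With $\Omega(\xi)=\exp(\sqrt n\min\{|\xi|,1\})$, define

$$\|u\|_A=\frac1{2\pi}\int|\hat u|,\qquad\|u\|_W=\frac1{2\pi}\int|\hat u|\,\Omega .$$

Then $\|u\|_\infty\le\|u\|_A\le\|u\|_W\le e^{\sqrt n}\|u\|_A$ and $\|uv\|_W\le\|u\|_W\|v\|_W$.

Let $\sigma$ be the primitive of the B-spline $\chi_{[0,1)}^{*w}$ that rises from $0$ to $1$ on $[0,w]$. For $w\le\beta-\alpha\le3N$, the window

$$\gamma_{\alpha,\beta}=\sigma(\cdot-\alpha)-\sigma(\cdot-\beta)$$

is supported in $[\alpha,\beta+w]$ and equals one on $[\alpha+w,\beta]$. It satisfies $\|\Delta\gamma_{\alpha,\beta}\|_1\le1$. It also satisfies $\|\gamma_{\alpha,\beta}\|_W\le Cn$, because $|b(\xi)|^w\Omega(\xi)\le C/(1+|\xi|)$. We set $\omega=\gamma_{-w,N-w}$, so that $\omega(N-x)=\sigma(x)$ for $x\le N$. Finally, put

$$d(\xi)=\operatorname{dist}(\xi,2\pi\mathbb Z\setminus\{0\}),\qquad r(\xi)=\tfrac14\big(d(\xi)+c/m\big),\qquad\eta(\xi)=e^{-c/(50r(\xi))}.$$

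*Lemma 4:* Let $\operatorname{Re}s\ge0$.

(i) $|\Theta(s)|\ge\exp(-2a/|1+e^{-s}|)$. If $|s-2\pi ik|=1/w$ for some integer $k\neq0$, then $|\Phi(s)|\ge\frac12$.

(ii) $|\Sigma(i\xi)|\ge e^{-Cm}$. If $|s-i\xi|\le r(\xi)$, then $|\Sigma(s)|\le2\eta(\xi)^2$.

(iii) There is a real measure $\kappa$ on $[0,3w]$, at total variation distance $o(1)$ from the Dirac measure, such that $Eu=\kappa*u$ on $(-\infty,x+3w]$ whenever $u$ vanishes on $(-\infty,x]$.

(iv) If $u$ is supported in $[0,3N]$, $\|\Delta u\|_1=O(1)$ and $\|u\|_W\le n^4$, then $\|Eu-u\|_\infty=O(n^{-2})$.

*Proof:* (i) Use (9) and the inequality $|1\pm e^{-\delta}z|\le|1\pm z|+\delta$. On the stated circles this gives $|\Phi|\ge e^{-Caw}$, and $aw\to0$.

(ii) By (8), each of the $2m-1$ elementary factors of $\Sigma$ has modulus at least $1/C$ on the imaginary axis. For the upper bound, write $r=r(\xi)$ and choose $k\ne0$ with $|s-2\pi ik|\le5r$. If $5r>c$, then $2\eta^2\ge1$. Otherwise some $\delta_j$ lies in $[5r,10r]$. We have $|t+\delta|\le\frac23|t+2\delta|$ whenever $|t|\le\delta$ and $\operatorname{Re}t\geq0$. So (8) gives $|\Sigma(s)|\le(2/3)^{c/(10r)}\le\eta^2$.

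(iii) By (9), the kernel of an elementary factor of $E$ with parameter $\delta_j$, restricted to $[0,3w]$, is within $C\delta_jw$ of the Dirac measure. The convolution of all these kernels is within $e^{Cnaw}-1=o(1)$.

(iv) For $y>0$ we have $(\log S)'(y)\le\frac12$. Together with (i), this gives $1-E(y)\le Cna\le Cn^{-6}$. Since $|E-1|^2\le2-2\operatorname{Re}E$, the Poisson formula at $y$ and the Cauchy–Schwarz inequality yield

$$\int_{-y}^y|E(i\xi)-1|\,d\xi\le Cyn^{-3}.$$

The hypotheses imply $|\hat u(\xi)|\le C\min\{N,1/|\xi|\}$ for $|\xi|\le1$. Summing over $y=2^{-n},\dots,1$ bounds the contribution of these frequencies to $\|Eu-u\|_A$ by $Cn^{-2}$. The remaining frequencies contribute at most $2n^4e^{-\sqrt n}$. ∎

The next lemma is the core of the construction. In the presence of the spare factor, order $m$ can be restored from the last quarter of $[0,N]$, with constants independent of $m$.

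*Lemma 5:* Let $H\in L_2(\mathbb R)$ be real, vanish on $(-\infty,0)$ and satisfy $\|H\|_A<\infty$. Then there is a real $v$ supported in $I=[3N/4,5N/4]$ such that $\omega\cdot E(\Sigma H+v)$ has order $m$ and

$$\|v\|_A\le B:=CN^{-2}\|H\|_A+C\int_{|\xi|\ge\pi}\eta\,|\hat H| .$$

*Proof:* Let $P(x)=\sum_{k\ne0}p_k(x)e^{2\pi ikx}$ be a finite sum with complex polynomials $p_k$ of degree less than $m$. Define

$$\ell_P(u)=\int\omega(y)\,Eu(y)\,P(N-y)\,dy,\qquad R(s)=\int_0^\infty e^{-sx}\sigma(x)P(x)\,dx.$$

We need $\ell_P(\Sigma H+v)=0$ for every $P$.

The function $R$ is the sum of the Laplace transform of $P$ and an entire function. The former is rational, vanishes at infinity, and has poles of order at most $m$ at points $2\pi ik\neq0$. The latter is bounded by a multiple of $\max\{1,e^{-w\operatorname{Re}s}\}$. The zeros of $\Psi$ cancel the poles. Hence $ER$ and $Q:=\Phi R$ are bounded and analytic for $\operatorname{Re}s\geq0$, and

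$$\ell_P(u)=\frac1{2\pi}\int(ER)(i\xi)\,\hat u(\xi)\,e^{iN\xi}d\xi\tag{10}$$

for all $u\in L_2$ that vanish on $(-\infty,0)$ and have $\|u\|_A<\infty$. Put

$$K=\sup_\xi|Q(i\xi)|,\qquad M=\sup\{|\ell_P(v)|:\operatorname{supp}v\subset I,\ \|v\|_A\le1\}.$$

We bound $Q$ in terms of $M$ and then conclude by duality.

*Step 1: a bound to the right of the axis.* Let $s=y+i\tau$ with $1/(4mn^{10})\le y\le1$. Then $yN/4\ge mn/16$. Consider

$$v_0(x)=e^{i\tau(x-N)}e^{-y|x-N|},\qquad v_1(x)=e^{i\tau(x-N)}\rho\big(e^{-y|x-N|}-e^{-yN/4}\big).$$

By the Poisson formula, the right side of (10) for $u=v_0$ equals $(ER)(s)$. Removing the modulation and using $\|u\|_A\le\|u\|_2+\|u'\|_2$ gives $\|v_0-v_1\|_A\le CNe^{-mn/16}$. Moreover, $v_1$ is supported in $I$ and $\|v_1\|_A\le2$. By Lemma 4(ii), $|ER|\le e^{Cm}K$ on the axis. Therefore

$$|(ER)(s)|\le M':=2M+K/N.\tag{11}$$

Now fix $\xi$, and write $r=r(\xi)<2$ and $\varepsilon=n^{-2}$. Consider the disc $|s-i\xi|\le r$ and its chord $\operatorname{Re}s=\varepsilon r$. Estimate (11) applies on the chord.

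For $s$ on the chord, choose $k\neq 0$ with $|s-2\pi ik|\le5r$. Then $t=2^l(s-2\pi ik)$ satisfies $\operatorname{Re}t\ge\varepsilon|t|/5$. Distinguishing $|t|\le1$ from $|t|>1$ shows that $|1+e^{-t}|\ge\varepsilon/C$. Lemma 4(i) thus gives $\prod_l|\Theta(2^ls)|\ge e^{-Cna/\varepsilon}\ge\frac12$. With Lemma 4(ii) we obtain

$$|Q|\le4M'\eta(\xi)^2\quad\text{on the chord.}\tag{12}$$

*Step 2: a bound on the whole disc.* The function $e^{ws}\Phi(-s)R(s)$ is bounded and analytic in the left half-plane, and its modulus on the axis is $|Q|$. The maximum principle in the two half-planes gives

$$|R(s)|\le\frac{K}{|\Phi(s)|}\quad(\operatorname{Re}s\ge0),\qquad
|R(s)|\le\frac{Ke^{-w\operatorname{Re}s}}{|\Phi(-s)|}\quad(\operatorname{Re}s\le0).\tag{13}$$

The possible poles $2\pi ik-2\delta_j$ of $Q$ are at distance at least $8r/3$ from $i\xi$. For $s$ in the left half of the disc, (8) and the evenness of $S$ yield

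$$\log\Big|\frac{\Phi(s)}{\Phi(-s)}\Big|\le\sum_j2^j\sum_{k\ne0}\frac{4\delta_jr}{|s+2\delta_j-2\pi ik|^2}\le\frac{Ca}r .$$

Hence $Q$ is analytic on the disc and

$$|Q|\le Ke^{2w+Ca/r}\quad\text{on the disc.}\tag{14}$$

*Step 3: combining the bounds.* In the part of the disc to the left of the chord, the circular arc has harmonic measure $\theta\le C\varepsilon$ at the center. By scaling, $\theta$ does not depend on $\xi$. Since $\log|Q|$ is subharmonic, (12) and (14) give the two-constants estimate [10]

$$|Q(i\xi)|\le\big(4M'\eta^2\big)^{1-\theta}\big(Ke^{2w+Ca/r}\big)^\theta\le C(M')^{1-\theta}K^\theta\,\eta(\xi).$$

The last step uses $\theta w\le C/n$ and $\theta a\le Cc/n$. Taking the supremum over $\xi$ gives $K\le CM'$, and so $K\le CM$ for large $N$. Thus

$$|Q(i\xi)|\le CM\eta(\xi).\tag{15}$$

*Step 4: low frequencies.* By (13) and Lemma 4(i), $|R|\le CK$ on the circles $|t-2\pi ik|=1/w$, $k\ne0$. Taking residues inside these circles gives $P(x)=\sum_k\frac1{2\pi i}\oint e^{tx}R(t)\,dt$. Insert this into the definition of $R$ and continue analytically. Outside the circles we get

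$$R(s)=\sum_{k\neq0}\frac1{2\pi i}\oint R(t)\,\frac{(1-e^{t-s})^w}{(s-t)^{w+1}}\,dt.$$

For $s=i\xi$ with $|\xi|\le\pi$ we have $|s-t|\ge3|k|$. Hence

$$|Q(i\xi)|\le|R(i\xi)|\le CK(2/3)^{4n}\le CMN^{-2}.\tag{16}$$

*Step 5: duality.* On the axis $|E\Sigma R|\le|Q|$. So (10), (15) and (16) give $|\ell_P(\Sigma H)|\le BM$ for every $P$.

The complex functions $v$ supported in $I$ with $\|v\|_A\le B$ form a balanced, convex, bounded subset of $L_2$. It is closed by Fatou's lemma, and hence weakly compact. Map it into $\mathbb C^{\mathbb N}$ by the functionals $\ell_P$ with $P=x^le^{2\pi ikx}$, $l<m$, $k\neq0$. The image is compact and convex. Every continuous linear functional on $\mathbb C^{\mathbb N}$ is a finite combination of coordinates. By the inequality just proved, none separates the image from the point $(-\ell_P(\Sigma H))_P$. This point therefore lies in the image. The resulting conditions on $v$ are invariant under conjugation, so we may take its real part. ∎

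Multiplication by $\omega$ does not commute with $E$, and we next repair this. Let $\Gamma=\gamma_{N,2N}/100$. We say that a real function $h$ *represents* $\phi=\chi_{[0,N]}Eh$ if

$$\operatorname{supp}h\subset[0,3N],\qquad\|h\|_\infty\le2,\qquad\|h\|_W\le n^4,\tag{17}$$

$$Eh=-\Gamma\ \text{ on }[N,N+w],\qquad|Eh+\Gamma|\le\tfrac1{200}\ \text{ on }[N+w,2N].\tag{18}$$

Such a $\phi$ is continuous, since $Eh$ is continuous and vanishes at $0$ and $N$.

*Lemma 6:* Let $g\in L_2(\mathbb R)$ be real and vanish on $(-\infty,0)$, with

$$\|g\|_\infty=O(1),\qquad\|g\|_W=O(n),\qquad\|\Delta g\|_{L_1[0,2N]}=O(1).\tag{19}$$

Then $Eg-g=O(n^{-2})$ on $[0,N]$. If moreover $0\le Eg\le1$ on $[0,N]$, then some $h$ represents $\omega\cdot Eg$.

*Proof:* Lemma 4(iv) applies to $\gamma_{-w,N}\,g$, to $\omega g$ and to $\Gamma$. The first application gives the first claim by causality. Put

$$h_0=\omega g-\Gamma,\qquad u=\omega\cdot Eg-\Gamma-Eh_0.$$

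Then $\|u\|_\infty=O(n^{-2})$ and $\|u\|_W=O(n^2)$. By causality, $u$ vanishes on $(-\infty,N-w]$.

The measure $\kappa$ of Lemma 4(iii) has a convolution inverse $\nu$ on $[0,\infty)$ of total variation at most two. Let $h_1=\gamma_{N-2w,N+w}\cdot(\nu*u)$. Then $Eh_1=u$ on $(-\infty,N+w]$. Furthermore $\|h_1\|_\infty=O(n^{-2})$ and $\|h_1\|_W=O(n^3)$, so

$$\|Eh_1\|_\infty\le\|h_1\|_A\le\|h_1\|_1+e^{-\sqrt n}\|h_1\|_W=O(1/n).$$

Thus $h=h_0+h_1$ satisfies (17). The function $Eh$ equals $\omega\cdot Eg-\Gamma$ on $(-\infty,N+w]$ and differs from it by $O(1/n)$ elsewhere. This gives (18). ∎

Let $\mathcal C$ be the set of all $h$ that represent a function $\phi$ of order $m$ with

$$0\le\phi\le1,\qquad\phi\ge\tfrac12\ \text{ on }[\tfrac N2,\tfrac{3N}4],\qquad\Delta\phi\le0\ \text{ on }[\tfrac N2,\infty).\tag{20}$$

*Lemma 7:* Suppose that $h$ represents $\phi\ge0$, that $1/N\le\lambda\le8/N$, and that

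$$0.7\le\lambda\sum_k\phi(t+k)\le1\quad\text{for all }t.$$

Then some $h^+\in\mathcal C$ represents a function $\phi^+$ with $D\phi^+=\lambda\phi$ on $[0,N]$.

*Proof:* Define $Vu(y)=\lambda\sum_{k=0}^{2N-1}u(2y-k)$, and put $f=VEh$ and $H=e^{a/2}Vh$. By (7), $E\Sigma H=e^{a/2}\Theta(N\cdot)f$. By (9), $e^{a/2}\Theta(Ns)-1$ is $e^{-Ns}$ times a bounded analytic function. Hence

$$E\Sigma H=f\quad\text{and}\quad\Delta f=\lambda\,(Eh)(2\,\cdot)\qquad\text{on }(-\infty,N].\tag{21}$$

Summing the geometric series in $\hat H$ gives

$$|\hat H(\xi)|\le C\min\Big\{1,\frac1{N\operatorname{dist}(\xi,4\pi\mathbb Z)}\Big\}\,|\hat h(\xi/2)|.$$

In particular $\|H\|_A\le Cn^4$. We also have $\|h\|_2\le C\sqrt N$ and $\int_{-\pi}^\pi\min\{1,(N\xi)^{-2}\}\Omega^2\le C/N$. The Cauchy–Schwarz inequality therefore gives

$$\int_{|\xi|\le\pi}|\hat H|\,\Omega\le C.\tag{22}$$

For $|\xi|\ge\pi$ we have $\operatorname{dist}(\xi,4\pi\mathbb Z)\ge d(\xi)$. If $d\ge c/m$, then $\eta\le e^{-c/(25d)}$, and otherwise $\eta\le e^{-m/25}$. In both cases $\eta\min\{N,1/d\}\le C/c$. Hence

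$$\int_{|\xi|\ge\pi}\eta\,|\hat H|\le\frac{C}{cN}\,n^4e^{-\sqrt n}=o(1/N).\tag{23}$$

Lemma 5 now supplies $v$ with $\|v\|_A=o(1/N)$ such that, with $g=\Sigma H+v$, the function $\phi^+=\omega\cdot Eg$ has order $m$. Estimates (22) and (23), together with $|\Sigma(i\xi)|\le2\eta(\xi)$, give $\|g\|_W\le C$. Also

$$\|\Delta g\|_2\le C\lambda\|h\|_2+2\|v\|_2\le CN^{-1/2}.$$

Thus (19) holds.

It remains to check the shape of $Eg$. By (21), $Eg=f$ on $[0,3N/4]$ and $Eg=f+o(1/N)$ on $[3N/4,N]$. On $[0,N/2]$ the hypotheses give $0\le f\le1$. On $[N/2,N]$, (18) gives $\Delta f\le0$ and

$$f\ge0.7-\tfrac3{200}\lambda N\ge0.58.$$

On $[3N/4,N]$ it gives the stronger bound $\Delta f\le-1/(200N)$, which absorbs the correction. So $Eg\ge\frac12$ and $\Delta Eg\le0$ on $[N/2,N]$, and consequently $0\le Eg\le1$ on $[0,N]$.

Since $\omega$ is nonincreasing on $[0,\infty)$, the function $\phi^+$ satisfies (20). Lemma 6 provides $h^+$. Finally, (21) shows that $D\phi^+=\lambda\phi$ on $[0,N]$. ∎

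*Proof of the upper bound in Theorem 3:* We first show that $\mathcal C$ is nonempty. The function $g=\frac34\gamma_{0,N}$ satisfies (19), so $Eg=\frac34+o(1)$ on $[w,N]$. On $[0,w]$, Lemma 4(iii) and the monotonicity of $g$ give $Eg=(1+o(1))g$. By Lemma 6, some $h$ represents $\omega\cdot Eg\geq0$. The shifts of this function sum to $(\frac34+o(1))N$. So Lemma 7 applies with $\lambda=1/N$ and produces an element of $\mathcal C$.

The set $\mathcal C$ is convex, bounded and closed in $L_2$, hence weakly compact. Assign to each $h\in\mathcal C$ the set of all $h^+\in\mathcal C$ such that the represented functions satisfy

$$\Big(\int\phi\Big)D\phi^+=\phi\quad\text{on }[0,N].$$

This set is convex. It is nonempty by Lemma 7 with $\lambda=1/\int\phi$, whose hypotheses follow from (3) and (20). The graph of the assignment is weakly closed, because $h\mapsto\phi$ and $D$ are bounded linear maps and $h\mapsto\int\phi$ is a bounded linear functional.

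Glicksberg's theorem [11] states that a correspondence with closed graph and nonempty convex values, on a nonempty compact convex subset of a locally convex Hausdorff space, has a fixed point. At a fixed point, $D\phi=\lambda\phi\ge0$ on $(-\infty,N]$. On $[N,\infty)$ we have $\phi=0$, and $D\phi\le0$ by (20). This is (1). After normalization, $\phi$ is a continuous profile of order $m$ and length at most $N$.

Since $m>\frac12(2^n/n^{11})^{1/2}$, choosing the least admissible $n$ for a prescribed order completes the proof. ∎

### C. Function Approximation

*Corollary 8:* Let $\phi$ be a continuous profile of order $m$ as in Theorem 3, and use its shifts as inputs of the depth $J$ network (4). If $f\in C^m(\mathbb R)$ has bounded $m$-th derivative, then a final linear layer approximates $f$ uniformly on $[0,1]$ to within $C_\phi2^{-Jm}\|f^{(m)}\|_\infty$. Each final weight depends on $m$ consecutive samples of $f$ and affects the output on at most $Cm^2\log^{11}m$ cells of length $2^{-J}$.

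*Proof:* By (3), $\sum_kp(k)\phi(\cdot-k)=\phi*p$ whenever $\deg p<m$. Convolution with $\phi$ is invertible on these polynomials and commutes with translations. Its inverse can therefore be written as $p\mapsto\sum_{l=0}^{m-1}q_l\,p(\cdot+l)$. Give node $k$ the weight

$$\lambda^{-J}\sum_{l=0}^{m-1}q_l\,f\big((k+l)2^{-J}\big).$$

By (4), the resulting operator is local, is bounded independently of $J$, and reproduces polynomials of degree less than $m$. Taylor's theorem gives the estimate. Only the nodes $-L<k<2^J$ of the last layer are needed. ∎

*Remarks:* (i) Since $\rho(\alpha\beta)=\rho(\alpha)\beta$ for $\beta\ge0$, tensor products of profiles are refined by applying the layer in each coordinate in turn. The construction thus extends to several variables, still with two outgoing edges per hidden node.

(ii) As in [3], a ReLU input layer can in general only approximate $\phi$. A uniform input error $\epsilon$ changes each node of layer $J$ by at most $2^J\epsilon$, and the final weights contain the factor $\lambda^{-J}$. Our results concern the localization permitted by the hidden layers and do not improve bounds on total network size.

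(iii) The short profiles are not explicit, and Theorem 3 leaves the power of $\log m$ undetermined.
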